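\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{question}{Question}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\ueta}{\underline{\eta}}

\title{The Value of Imprecise Human Expertise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study robust optimization when an expert supplies an upper bound on the optimal value of the nominal problem. \citet{sturt2026} proved, for objectives that are convex in the parameter, that the tightest bound consistent with the data improves the worst-case guarantee by the entire minimax gap. We determine how much of this improvement can be lost when the bound is looser by $\delta$. Our main result bounds the loss for every $\delta$, under the same assumptions, in terms of how accurately $d$ linear statistics of the parameter predict performance. In dimension $d$ the loss is at most $d\delta$, and we characterize all loss curves that can occur. In arbitrary dimension, if the prediction error decays like $d^{-\beta}$, then the worst-case loss has exact order $\delta^{(2\beta-1)/(2\beta+1)}$ for $\beta>1/2$ and $(\ln(1/\delta))^{-\beta}$ for $\beta\le 1/2$. We also extend the minimax gap identity, with sharp rates, to two nonconvex settings: multinomial logit assortment optimization and Markov decision processes.
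\end{abstract}

\section{Introduction}

Suppose that a planner must commit to a delivery route before learning where a storm has caused delays. Traffic data confine the delays to a convex uncertainty set. An experienced dispatcher adds something that the data do not show: today, even the best route will take at least an hour. If this is the strongest such statement that the data allow, then a theorem of \citet{sturt2026} provides one route that is optimal in every remaining scenario. A careful dispatcher, however, leaves a margin for error and says fifty minutes. \emph{How much of the value of the dispatcher's knowledge survives that margin?}

This question arises throughout \emph{optimization with human expertise}, the framework in which \citet{sturt2026} combines an uncertainty set with a belief about the optimal value of the nominal problem. The main theorem of that paper equates the largest possible benefit of such a belief with the minimax gap of the robust optimization problem.

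That theorem has two restrictions. First, it concerns only the most extreme belief, which is correct only if the true parameter is an exact optimal solution of the min-max problem. The benefit of a weaker belief is known to vary continuously, but no rate is given. Second, the objective must be convex in the parameter. This excludes the multinomial logit model, as well as dynamic problems with unknown transition probabilities.

\subsection{Contributions}

This paper addresses both restrictions.

\paragraph{Model.}
We describe a belief by its \emph{slack} $\delta\ge0$, the distance from the tightest bound that is consistent with the uncertainty set. The \emph{shortfall} $L(\delta)$ is the part of the minimax gap that this belief fails to recover. In this notation, Sturt's theorem says that $L(0)=0$.

\paragraph{Theory.}
Our main result (Theorem~\ref{thm:main} in \S\ref{sec:main}) is a family of inequalities that hold for every $\delta$, require no assumptions beyond Sturt's, and imply Sturt's theorem. The first member of the family is
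\[
L(\delta)\le d\,\delta+\frac{1+\sqrt{d+1}}{2}\,\omega_d\qquad\text{for all }d\ge0,
\]
where $\omega_d$ is the ambiguity about performance that remains after $d$ linear statistics of the parameter are observed. The first coefficient is optimal. The second is optimal up to an additive $O(d^{-1/2})$ when $d$ is a power of four (Proposition~\ref{prop:sharp}). We use the main result to characterize the shortfall curves of $d$-dimensional problems (Theorem~\ref{thm:finite}) and to find the exact worst-case rate when $\omega_d$ decays polynomially (Theorem~\ref{thm:phase}). That rate jumps from logarithmic to polynomial as the decay exponent passes $1/2$.

\paragraph{Applications.}
Motivated by assortment optimization, we show that $L(0)=0$ for all explicitly quasiconvex objectives, and that this class is maximal in a precise sense (Theorem~\ref{thm:quasi}). For fractional objectives, including the multinomial logit model, we find the optimal linear bound on the shortfall (Proposition~\ref{prop:frac}). We then treat Markov decision processes with statewise uncertainty, whose objectives need not be quasiconvex. The identity $L(0)=0$ holds there too, and we determine the exact H\"older exponent of the worst-case shortfall (Theorem~\ref{thm:mdp}).

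\subsection{Related Literature}

\paragraph{Robust optimization.}
The closest work is \citet{sturt2026}, whose model we adopt and whose Theorem~1 and Corollary~2 we strengthen. For budget uncertainty sets, that paper also gives conditions under which loose beliefs yield a strict improvement, without bounding its size. We know of no earlier general rates for the shortfall. Central points of uncertainty sets have been used for other purposes by \citet{bgs2011}. Our dynamic model is the $s$-rectangular model of \citet{wkr2013}, and the robust Bellman equation that we use is standard in that setting.

\paragraph{Minimax theory.}
\citet{bks1950} showed that the opponent of a convex player in dimension $d$ has an optimal mixed strategy with at most $d+1$ atoms. For continuous objectives, Theorem~\ref{thm:finite}(a) can also be derived from their result by selecting the heaviest atom. The classical Minkowski--Radon inequality for centroids gives another route to $L(\delta)\le d\delta$. Applied to approximately low-dimensional problems, the centroid argument puts a coefficient of order $d$ on $\omega_d$, which is too large to give Theorem~\ref{thm:phase}. For finitely many policies, Theorem~\ref{thm:quasi}(a) is closely related to the descriptions of weakly efficient sets by \citet{lowe1984} and \citet{mb1994}.

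\paragraph{Optimal design and widths.}
Our main proof uses the optimal designs of \citet{kw1960}. \citet{lsw2020} used these designs to limit the amplification of model error in linear bandits to order $\sqrt d$, following a lower bound of \citet{du2020} based on nearly orthogonal vectors. The idea of applying such an argument to polynomials of degree $k$ is taken from \citet{barvinok2014}. Our contribution is to turn these tools into a guarantee for a single pure strategy against all nearly optimal strategies of a convex opponent. Our lower bounds use the line systems of \citet{ccks1997} and the width estimates of \citet{kashin1977} and \citet{gg1984}.

\section{Optimization with Imprecise Human Expertise}

\subsection{Problem Setting}

A decision maker chooses a policy $x\in\X$ and receives $f(x,\theta)$. The parameter $\theta$ is known only to lie in a subset $\U$ of a real topological vector space. We call $(\X,\U,f)$ an \emph{instance}. The following two assumptions are those of \citet{sturt2026}.

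\begin{assumption}\label{ass:main}
Both $\X$ and $\U$ are nonempty and compact. The function $f$ is bounded, upper semicontinuous in $x$, and lower semicontinuous in $\theta$.
\end{assumption}

\begin{assumption}\label{ass:convex}
The set $\U$ and each of the functions $f(x,\cdot)$ are convex.
\end{assumption}

Denote the optimal value of the nominal problem and its least possible value by
\[
g(\theta)=\max_{x\in\X}f(x,\theta),\qquad \ueta=\min_{\theta\in\U}g(\theta).
\]
The belief that the nominal value is at most $\eta\ge\ueta$ leaves the reduced uncertainty set $\U_\eta=\{\theta\in\U:g(\theta)\le\eta\}$. This set is compact under Assumption~\ref{ass:main}, and it is convex if Assumption~\ref{ass:convex} also holds.

\subsection{The Shortfall}

For $\delta\ge0$, define
\[
\ell_x(\delta)=\ueta-\min_{\theta\in\U_{\ueta+\delta}}f(x,\theta),\qquad
L(\delta)=\min_{x\in\X}\ell_x(\delta).
\]
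These extrema are attained under Assumption~\ref{ass:main}. The improvement over robust optimization that comes from a belief with slack $\delta$ is
\[
\max_{x\in\X}\min_{\theta\in\U_{\ueta+\delta}}f(x,\theta)-\max_{x\in\X}\min_{\theta\in\U}f(x,\theta)
=\Big(\underbrace{\ueta-\max_{x\in\X}\min_{\theta\in\U}f(x,\theta)}_{\text{minimax gap}}\Big)-L(\delta).
\]
At $\delta=0$, the left side is Sturt's \emph{value of human expertise}. It equals the minimax gap exactly when $L(0)=0$. We study two questions.

\begin{question}\label{q1}
How large can $L(\delta)$ be under Assumptions~\ref{ass:main} and~\ref{ass:convex}?
\end{question}

\begin{question}\label{q2}
Which guarantees remain when Assumption~\ref{ass:convex} fails?
\end{question}

\section{The Shortfall and the Widths of the Uncertainty Set}\label{sec:theory}

This section answers Question~\ref{q1}. After preliminary observations in \S\ref{sec:simple}, we prove the main result in \S\ref{sec:main}. We apply it to finite-dimensional problems in \S\ref{sec:finite} and to problems of arbitrary dimension in \S\ref{sec:phase}.

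\subsection{Simple Bounds}\label{sec:simple}

We first record the shape of the shortfall, which is essentially Proposition~1 of \citet{sturt2026}.

\begin{proposition}\label{prop:shape}
Under Assumptions~\ref{ass:main} and~\ref{ass:convex}, the functions $\ell_x$ and $L$ are nonnegative, nondecreasing, concave, and eventually constant.
\end{proposition}

\begin{proof}
The sets $\U_{\ueta+\delta}$ contain a minimizer of $g$, grow with $\delta$, and eventually equal $\U$. This gives every property except concavity. Since $g$ is convex, $t\,\U_\eta+(1-t)\,\U_{\eta'}\subseteq\U_{t\eta+(1-t)\eta'}$ for $t\in[0,1]$. Convexity of $f(x,\cdot)$ then makes $\ell_x$ concave, and $L$ is a minimum of concave functions.
\end{proof}

The next example shows that no rate holds uniformly over all bounded instances. It also supplies our lower bounds.

\begin{example}\label{ex:links}
A total delay $a>0$ is divided among $N\ge2$ parallel links, and the decision maker picks one link. Thus $\X=\{1,\dots,N\}$, $\U$ is the probability simplex in $\R^N$, and $f(i,\theta)=-a\theta_i$. Here $\ueta=-a/N$, and $\U_{\ueta+\delta}$ consists of the points of $\U$ whose coordinates are all at least $1/N-\delta/a$. Maximizing one coordinate over this set gives
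\begin{equation}\label{eq:links}
L(\delta)=(N-1)\min\{\delta,a/N\}.
\end{equation}
For $a=1$, a slack of $1/N$ therefore erases the whole minimax gap of $1-1/N$. \qed
\end{example}

A bound must thus involve some measure of complexity. Dimension alone is unsuitable when the parameter is a probability distribution or a nonparametric choice model. For a nonempty convex set $\W\subseteq\U$ and an integer $d\ge0$, we instead define the \emph{width}
\[
\omega_d(\W)=\inf_{T:\W\to\R^d\text{ affine}}\ 
\sup\big\{f(x,\theta)-f(x,\theta'):\ x\in\X,\ \theta,\theta'\in\W,\ T\theta=T\theta'\big\},
\]
and write $\omega_d=\omega_d(\U)$. This is a version of the Gelfand width. Clearly $\omega_d(\W)\le\omega_d$, and $\omega_d(\W)=0$ if the affine hull of $\W$ has dimension at most $d$.

Widths can also be small in infinite dimension. Suppose that $\theta$ is a distribution and $f(x,\theta)=\E_\theta[u(x,\xi)]$. If each $u(x,\cdot)$ is uniformly within $\varepsilon$ of the span of $d$ fixed bounded measurable features, then recording the means of these features shows that $\omega_d\le2\varepsilon$.

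\subsection{Main Result}\label{sec:main}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:main} and~\ref{ass:convex} hold. Let $\delta\ge0$, let $d\ge0$ and $k\ge1$ be integers, and put $D=\binom{d+k}{k}$. For every nonempty convex set $\W\subseteq\U_{\ueta+\delta}$, there is a policy $x\in\X$ such that
\begin{equation}\label{eq:main}
f(x,\theta)\ge\ueta-(D-1)\,\delta-\frac{1+D^{1/(2k)}}{2}\,\omega_d(\W)\qquad\forall\theta\in\W.
\end{equation}
In particular, $L(\delta)\le(D-1)\delta+\frac12\big(1+D^{1/(2k)}\big)\omega_d$.
\end{theorem}

The integer $k$ trades sensitivity to the slack against sensitivity to the width. To recover Sturt's theorem, take $\delta=0$, let $\W$ be the convex hull of finitely many points of $\U_{\ueta}$, and let $d=\dim\W$. Both error terms vanish. Hence the closed sets $\{x:f(x,\theta)\ge\ueta\}$, for $\theta\in\U_{\ueta}$, have the finite intersection property, and $L(0)=0$.

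Sturt's proof takes a best response to the uniform average of finitely many parameters. With positive slack, that argument loses a factor equal to the number of parameters, which is uncontrolled. We choose the weights by the following lemma. It writes each point as a signed combination of the given points, with coefficients that have small total mass and are also dominated by one common probability vector.

\begin{lemma}\label{lem:design}
Let $z_1,\dots,z_n\in\R^d$, let $k\ge1$, and put $D=\binom{d+k}{k}$ and $M=D^{1/(2k)}$. There is a probability vector $w\in\R^n$ such that, for each $i$, some $b\in\R^n$ satisfies
\[
\sum_jb_j=1,\qquad \sum_jb_jz_j=z_i,\qquad \sum_j|b_j|\le M,\qquad |b_j|\le Dw_j\quad\forall j.
\]
\end{lemma}

\begin{proof}
Let $\mathcal P\subseteq\R^n$ consist of the vectors $(p(z_1),\dots,p(z_n))$, where $p$ is a polynomial of degree at most $k$. Its dimension $r$ satisfies $1\le r\le D$. Choosing a basis gives vectors $\psi_1,\dots,\psi_n$ that span $\R^r$ and satisfy $\mathcal P=\{(c^\top\psi_j)_j:c\in\R^r\}$.

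Following \citet{kw1960}, let $w$ be a probability vector that maximizes the determinant of $G=\sum_jw_j\psi_j\psi_j^\top$. This determinant is positive. The right derivative of $\ln\det((1-t)G+t\psi_i\psi_i^\top)$ at $t=0$ is $\psi_i^\top G^{-1}\psi_i-r$, and it is nonpositive by optimality. The Cauchy--Schwarz inequality gives $(c^\top\psi_i)^2\le r\,c^\top Gc$. Therefore
\begin{equation}\label{eq:kw}
p_i^2\le D\sum_jw_jp_j^2\qquad\text{for all }p\in\mathcal P\text{ and all }i.
\end{equation}

Let $\mathcal A\subseteq\mathcal P$ be the subspace that comes from affine functions, and put $\|\chi\|=(\sum_jw_j\chi_j^{2k})^{1/(2k)}$. For $\chi\in\mathcal A$, the vector $(\chi_j^k)_j$ belongs to $\mathcal P$. Thus \eqref{eq:kw} yields
\begin{equation}\label{eq:sup}
\max_j|\chi_j|\le M\|\chi\|\qquad\forall\chi\in\mathcal A.
\end{equation}
In particular, $\|\cdot\|$ is a norm on $\mathcal A$.

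Fix $i$. Let $\phi$ maximize the $i$th coordinate over the unit sphere of $\mathcal A$, and put $\lambda=\phi_i$. The constant vector and \eqref{eq:sup} show that $1\le\lambda\le M$. The function $\chi\mapsto\lambda\|\chi\|-\chi_i$ is nonnegative on $\mathcal A$, vanishes at $\phi$, and is differentiable there. Its derivative along $\mathcal A$ is therefore zero, which means that
\[
\chi_i=\sum_jb_j\chi_j\quad\forall\chi\in\mathcal A,\qquad\text{where }b_j=\lambda w_j\phi_j^{2k-1}.
\]
The constant function and the coordinate functions give the two equalities in the lemma. Jensen's inequality gives $\sum_j|b_j|\le\lambda\|\phi\|^{2k-1}\le M$. Finally, \eqref{eq:sup} gives $|b_j|\le M^{2k}w_j=Dw_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $M=D^{1/(2k)}$. Fix $\theta_1,\dots,\theta_n\in\W$ and $\omega>\omega_d(\W)$. Choose an affine map $T:\W\to\R^d$ for which the supremum in the definition of the width is at most $\omega$. Let $w$ be given by Lemma~\ref{lem:design} for the points $z_j=T\theta_j$, and define
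\[
\hat\theta=\sum_jw_j\theta_j,\qquad \hat x\in\arg\max_{x\in\X}f(x,\hat\theta),\qquad R(\theta)=\ueta+\delta-f(\hat x,\theta).
\]
The function $R$ is concave. It is nonnegative on $\W$ because $\W\subseteq\U_{\ueta+\delta}$. Moreover, $R(\hat\theta)\le\delta$ because $f(\hat x,\hat\theta)=g(\hat\theta)\ge\ueta$.

Fix $i$, take $b$ from the lemma, and split it into positive and negative parts as $b=b^+-b^-$. Set
\[
m=\sum_jb_j^+=1+\sum_jb_j^-=\frac{1+\sum_j|b_j|}{2}\le\frac{1+M}{2}.
\]
The two parameters
\[
\theta^+=\frac1m\sum_jb_j^+\theta_j,\qquad \theta^-=\frac1m\Big(\theta_i+\sum_jb_j^-\theta_j\Big)
\]
belong to $\W$ and satisfy $T\theta^+=T\theta^-$. We make three comparisons.
\begin{itemize}
\item The convex combination $\theta^-$ puts weight at least $1/m$ on $\theta_i$. Since $R$ is concave and nonnegative, $R(\theta_i)\le mR(\theta^-)$.
\item By the choice of $T$, we have $R(\theta^-)\le R(\theta^+)+\omega$.
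\item Since $b_j^+\le Dw_j$, the identity $\hat\theta=\frac mD\theta^++\sum_j(w_j-b_j^+/D)\theta_j$ expresses $\hat\theta$ as a convex combination. Hence $mR(\theta^+)\le DR(\hat\theta)\le D\delta$.
\end{itemize}
Together they give $R(\theta_i)\le D\delta+\frac12(1+M)\omega$. The policy $\hat x$ does not depend on $i$. We have therefore shown that the closed sets
\[
\Big\{x\in\X:f(x,\theta)\ge\ueta-(D-1)\delta-\tfrac12(1+M)\omega\Big\},\qquad\theta\in\W,\quad\omega>\omega_d(\W),
\]
have the finite intersection property. By compactness of $\X$, they have a common point, and it satisfies \eqref{eq:main}. Taking $\W=\U_{\ueta+\delta}$ gives the bound on $L$.
\end{proof}

\begin{corollary}\label{cor:main}
Under Assumptions~\ref{ass:main} and~\ref{ass:convex}, for every $\delta\ge0$ and every integer $d\ge0$,
\begin{align}
L(\delta)&\le d\,\delta+\tfrac12\big(1+\sqrt{d+1}\big)\,\omega_d,\label{eq:lin}\\
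L(\delta)&\le 4^d\delta+\tfrac32\,\omega_d.\label{eq:exp}
\end{align}
\end{corollary}

\begin{proof}
Take $k=1$ for \eqref{eq:lin}, which also gives \eqref{eq:exp} when $d=0$. For $d\ge1$, take $k=d$ and use $\binom{2d}{d}\le4^d$.
\end{proof}

The next proposition shows that the first coefficient in \eqref{eq:lin} is optimal. With $c_1=d$, it also shows that the second is optimal up to an additive $O(d^{-1/2})$ along the powers of four.

\begin{proposition}\label{prop:sharp}
Fix $d\ge1$ and $c_1,c_2\ge0$. Suppose that $L(\delta)\le c_1\delta+c_2\omega_d$ for all $\delta$ and all instances satisfying Assumptions~\ref{ass:main} and~\ref{ass:convex}. Then $c_1\ge d$. If $d\ge16$ is a power of four, then also
\[
c_2\ge\frac{1+\sqrt d}{2}\Big(1-\frac{2(c_1+1)}{d(d+2)}\Big).
\]
\end{proposition}

\begin{proof}
Example~\ref{ex:links} with $N=d+1$ has $\omega_d=0$, so $c_1\ge d$.

If $d\ge16$ is a power of four, then $\R^d$ has $d/2+1$ orthonormal bases such that vectors from different bases have inner product $\pm d^{-1/2}$ \citep{ccks1997}. Let $T$ have these $N=d(d+2)/2$ vectors as its columns. If $Tu=0$, then the inner product with column $i$ gives $|u_i|\le(\|u\|_1-|u_i|)/\sqrt d$. Two points of the simplex differ by at most $2$ in $\ell_1$, so Example~\ref{ex:links} with $a=1$ has $\omega_d\le2/(1+\sqrt d)$. At $\delta=1/N$, formula \eqref{eq:links} gives $1-1/N\le c_1/N+2c_2/(1+\sqrt d)$, which rearranges to the claim.
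\end{proof}

\subsection{Finite-Dimensional Uncertainty Sets}\label{sec:finite}

In finite dimension, one policy meets the bound for all slacks at once, so the expert need not state a number. We can also describe every possible shortfall curve.

\begin{theorem}\label{thm:finite}
Let $d\ge1$, and consider instances that satisfy Assumptions~\ref{ass:main} and~\ref{ass:convex} with $\dim\U\le d$.
\begin{enumerate}[(a)]
\item Each such instance has a policy $x^*$ with $f(x^*,\theta)\ge\ueta-d\,(g(\theta)-\ueta)$ for all $\theta\in\U$.
\item A function $\Lambda:[0,\infty)\to\R$ is the shortfall of such an instance if and only if it is concave, nondecreasing, eventually constant, and satisfies $0\le\Lambda(\delta)\le d\delta$ for all $\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) For $\delta>0$, the set $\X_\delta=\{x:\ell_x(\delta)\le d\delta\}$ is closed, and it is nonempty by \eqref{eq:lin}. Since $\ell_x$ is concave and nonnegative, $\ell_x(\delta)/\delta$ is nonincreasing. The sets $\X_\delta$ are therefore nested, and compactness gives a common point $x^*$. Monotonicity gives $\ell_{x^*}(0)=0$ as well. For a given $\theta$, now take $\delta=g(\theta)-\ueta$.

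(b) Necessity follows from Proposition~\ref{prop:shape} and \eqref{eq:lin}. For sufficiency, let $\Lambda$ be constant on $[\tau,\infty)$, where $\tau>0$. Define the compact sets
\begin{align*}
\U&=\Big\{\theta\in\R^{d+1}:\sum_i\theta_i=0,\ \theta_i\le\tau\ \forall i\Big\},\\
\mathcal C&=\big\{(c,t)\in[0,\Lambda(\tau)]\times[0,1]:\ c+td\delta\ge\Lambda(\delta)\ \forall\delta\in[0,\tau]\big\}.
\end{align*}
Let $\X=\{1,\dots,d+1\}\times\mathcal C$ and $f((i,c,t),\theta)=t\theta_i-c$. Since $(0,1)\in\mathcal C$ and $\max_i\theta_i\ge0$, we have $g(\theta)=\max_i\theta_i$ and $\ueta=0$.

For $\delta\le\tau$, the minimum of each coordinate over $\U_\delta$ is $-d\delta$. Hence $L(\delta)=\min_{(c,t)\in\mathcal C}(c+td\delta)\ge\Lambda(\delta)$. Equality holds at $\delta=0$ by the choice $(0,1)$. It holds at $\delta\in(0,\tau]$ because a supporting line of $\Lambda$ at $\delta$ has slope in $[0,d]$ and intercept in $[0,\Lambda(\tau)]$. Both $L$ and $\Lambda$ are constant beyond $\tau$.
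\end{proof}

\subsection{A Phase Transition in Arbitrary Dimension}\label{sec:phase}

For $\beta>0$, let $L_\beta(\delta)$ be the supremum of $L(\delta)$ over all instances that satisfy Assumptions~\ref{ass:main} and~\ref{ass:convex} and
\begin{equation}\label{eq:decay}
\omega_d\le(d+1)^{-\beta}\qquad\forall d\ge0.
\end{equation}
We write $\asymp$ for equality up to positive factors that depend only on $\beta$.

\begin{theorem}\label{thm:phase}
For $0<\delta\le1/2$,
\[
L_\beta(\delta)\asymp
\begin{cases}
\delta^{(2\beta-1)/(2\beta+1)},&\text{if }\beta>1/2,\\[2pt]
\big(\ln(1/\delta)\big)^{-\beta},&\text{if }0<\beta\le1/2.
\end{cases}
\]
\end{theorem}

The theorem says how precise an expert must be to recover all but $\varepsilon$ of the minimax gap. When $\beta>1/2$, a slack that is polynomial in $\varepsilon$ always suffices. When $\beta\le1/2$, a slack that is exponentially small in $\varepsilon^{-1/\beta}$ suffices, and it is necessary in the worst case.

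\begin{proof}
We begin with the upper bounds. If $\beta>1/2$, apply \eqref{eq:lin} with $d+1=\lceil\delta^{-2/(2\beta+1)}\rceil$ to obtain
\[
L(\delta)\le d\delta+(d+1)^{1/2-\beta}\le2\delta^{(2\beta-1)/(2\beta+1)}.
\]
If $\beta\le1/2$, apply \eqref{eq:exp} with $d=\lfloor\frac14\log_2(1/\delta)\rfloor$ to obtain $L(\delta)\le\sqrt\delta+\frac32\big(\frac14\log_2(1/\delta)\big)^{-\beta}$.

For the lower bounds, we use the theorem of Kashin, Garnaev and Gluskin; see \citet[Theorem~1.1, with $p=1$ and $q=2$]{fpru2010}. It provides an absolute constant $C$ such that, for $1\le d<N$, some $T\in\R^{d\times N}$ satisfies
\[
\|u\|_2\le C\min\Big\{1,\frac{\ln(eN/d)}{d}\Big\}^{1/2}\|u\|_1\qquad\forall u\in\ker T.
\]
Consequently, Example~\ref{ex:links} has $\omega_0=a$, has $\omega_d=0$ for $d\ge N$, and satisfies
\begin{equation}\label{eq:gg}
(d+1)^\beta\omega_d\le2^{\beta+1}Ca\,d^\beta\min\Big\{1,\frac{\ln(eN/d)}{d}\Big\}^{1/2}\qquad\text{for }1\le d<N.
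\end{equation}
Below, $c\in(0,1]$ is a sufficiently small constant that depends only on $\beta$.
\begin{itemize}
\item \underline{Case 1}: $\beta>1/2$. The function $y^{\beta-1/2}\sqrt{\ln(e/y)}$ is bounded on $(0,1]$. Taking $y=d/N$ shows that the right side of \eqref{eq:gg} is at most a constant times $aN^{\beta-1/2}$. Thus \eqref{eq:decay} holds for $a=cN^{1/2-\beta}$. Choose $N=\lceil\delta^{-2/(2\beta+1)}\rceil$.
\item \underline{Case 2}: $\beta\le1/2$. Since $\min\{1,y\}^{1/2}\le y^\beta$ for all $y>0$, the right side of \eqref{eq:gg} is at most a constant times $a(\ln(eN))^\beta$. Thus \eqref{eq:decay} holds for $a=c(\ln(eN))^{-\beta}$. Choose $N=\lceil1/\delta\rceil$.
\end{itemize}
In both cases $N\ge2$ and $a/N\le\delta$. Formula \eqref{eq:links} gives $L(\delta)\ge a/2$, which has the required order.
\end{proof}

\section{Assortment Optimization and the Limits of Convexity}\label{sec:quasi}

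We now turn to Question~\ref{q2}. Under the multinomial logit model with weights $\theta\ge0$, an assortment $S$ earns
\begin{equation}\label{eq:mnl}
f(S,\theta)=\frac{\sum_{i\in S}r_i\theta_i}{1+\sum_{i\in S}\theta_i}.
\end{equation}
\citet[\S6.1.1]{sturt2026} notes that this objective violates Assumption~\ref{ass:convex} and computes the value of human expertise in a two-product instance. We show that this value equals the minimax gap for every compact convex uncertainty set and every family of feasible assortments.

\subsection{Exact Beliefs}

A function $h$ on a convex set is \emph{explicitly quasiconvex} if
\[
h(t\theta+(1-t)\theta')\le\max\{h(\theta),h(\theta')\}\qquad\text{for all }\theta,\theta'\text{ and }0<t<1,
\]
with strict inequality whenever $h(\theta)\ne h(\theta')$. Convex functions have this property. So does the ratio of a convex function to a positive affine function, because its value inside a segment is at most an average of its endpoint values with positive weights.

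\begin{theorem}\label{thm:quasi}
\leavevmode
\begin{enumerate}[(a)]
\item If Assumption~\ref{ass:main} holds, $\U$ is convex, and every $f(x,\cdot)$ is explicitly quasiconvex, then $L(0)=0$.
\item Let $h$ be a continuous function on a convex set $\mathcal C\subseteq\R^n$ that is not explicitly quasiconvex. Then there are affine maps $\sigma_1,\sigma_2:[0,1]\to\mathcal C$ such that the instance $\X=\{1,2\}$, $\U=[0,1]$, $f(i,t)=h(\sigma_i(t))$ has $L(0)>0$.
\item If $\U\subset\R^n$ is compact and not convex, then some instance on $\U$ satisfies Assumption~\ref{ass:main}, is affine in $\theta$, and has $L(0)>0$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:quasi}. To interpret (a) and (b), consider any class of continuous functions that is closed under affine substitution. The minimax gap identity holds for all instances built from that class on convex uncertainty sets if and only if every function in the class is explicitly quasiconvex. Part (c) shows that convexity of $\U$ cannot be replaced by a weaker condition on $\U$ alone.

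\subsection{Imprecise Beliefs}

For fractional objectives, the rate depends on how much the denominator varies.

\begin{proposition}\label{prop:frac}
Let Assumption~\ref{ass:main} hold, and let $\U\subset\R^n$ be convex with dimension at most $d$, where $d\ge1$. Suppose that $f=p/q$, where $p$ and $q$ are continuous on $\X\times\U$, each $p(x,\cdot)$ is convex, and each $q(x,\cdot)$ is affine and positive. If $q(x,\theta)\le\kappa\,q(x,\theta')$ for all $x,\theta,\theta'$, then some policy $x^*$ satisfies
\[
\ell_{x^*}(\delta)\le\kappa d\,\delta\qquad\forall\delta\ge0.
\]
For all $d\ge1$ and $\kappa>1$, the factor $\kappa d$ is attained by a multinomial logit instance.
\end{proposition}

\begin{proof}
After dividing $p$ and $q$ by the continuous function $\min_\theta q(x,\theta)$, we may assume that $1\le q\le\kappa$. The function $h=p-\ueta q=q(f-\ueta)$ is convex in $\theta$, and
\[
0\le\max_{x\in\X}h(x,\theta)\le\kappa\,(g(\theta)-\ueta).
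\]
Its min-max value is therefore zero. Theorem~\ref{thm:finite}(a), applied to $h$, gives a policy with $h(x^*,\theta)\ge-\kappa d\,(g(\theta)-\ueta)$ for all $\theta$. The right side is nonpositive and $q\ge1$, so the same lower bound holds for $f(x^*,\theta)-\ueta$.

For sharpness, take \eqref{eq:mnl} with $d+1$ products, unit revenues, and assortments of size one. Let
\[
\U=\Big\{\theta\in[0,\kappa-1]^{d+1}:\sum_i\theta_i=(\kappa-1)d\Big\}.
\]
Equal weights minimize $g$, so $\ueta=(\kappa-1)d/(1+\kappa d)$. For $\delta=\ueta/(\kappa d)$, we have $\ueta+\delta=(\kappa-1)/\kappa$ and hence $\U_{\ueta+\delta}=\U$. Each product has weight zero somewhere in $\U$, so $L(\delta)=\ueta=\kappa d\delta$.
\end{proof}

\section{Dynamic Optimization with Rectangular Uncertainty Sets}\label{sec:mdp}

Theorem~\ref{thm:quasi}(b) allows the identity to hold for other objectives when the uncertainty set has additional structure. We show that this happens in dynamic optimization.

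\subsection{Problem Setting}

Consider a Markov decision process with finitely many states, $K\ge2$ actions, a discount factor $\gamma\in(0,1)$, an initial state $s_0$, and known rewards $r(s,a)\in[0,1-\gamma]$. The parameter $\theta=(\theta_{sa})$ lists the distribution of the next state for each state and action. We assume that $\U=\prod_s\U_s$, where $\U_s$ is a nonempty compact convex set of tuples $(\theta_{sa})_a$.

Let $\X$ be the set of deterministic, history-dependent policies with the product topology. The objective is
\[
f(x,\theta)=\E^{x,\theta}\sum_{t\ge0}\gamma^tr(s_t,a_t)\in[0,1].
\]
It is a uniform limit of continuous finite-horizon objectives, so Assumption~\ref{ass:main} holds. It need not be quasiconvex in $\theta$. For example, it can be proportional to the product of transition probabilities at two different states.

\subsection{The Exact Exponent}

\begin{theorem}\label{thm:mdp}
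Let $\alpha=\ln(1/\gamma)/\ln(K/\gamma)$.
\begin{enumerate}[(a)]
\item Every instance of the above form has a stationary deterministic policy $\pi$ such that $\ell_\pi(\delta)\le(2/\gamma)\,\delta^\alpha$ for all $\delta\in[0,1]$. In particular, $L(0)=0$.
\item For all $K\ge2$, $\gamma\in(0,1)$, and $\delta\in(0,1]$, some instance of this form has $L(\delta)\ge(\gamma^2/2)\,\delta^\alpha$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:mdp}. The bound does not depend on the number of states. The exponent balances two effects: each period can multiply the effect of the slack by $K$, while discounting reduces the remaining stake by the factor $\gamma$. The policy $\pi$ is obtained by solving the robust Bellman equation for a randomized policy and keeping its most likely action in each state.

\section{Conclusion and Open Questions}

We extended the equality between the value of human expertise and the minimax gap to a bound for beliefs of any precision. The bound gives the exact worst-case shortfall in finite dimension and its exact order under polynomial decay of the widths. We also extended the equality to explicitly quasiconvex objectives and to rectangular Markov decision processes.

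Two questions remain open. We have not determined the optimal tradeoff between the two coefficients of Theorem~\ref{thm:main} for $k>1$. Also, the proof of that theorem passes from finite sets of parameters to $\U_\eta$ by compactness. It would be useful to know when a comparable policy can be computed efficiently from an oracle for the nominal problem.

\appendix

\section{Proof of Theorem~\ref{thm:quasi}}\label{app:quasi}

\begin{proof}[Proof of part (a)]
We adapt the averaging argument of \citet{sturt2026}. The set $\U_{\ueta}$ is an intersection of convex sublevel sets, so it is convex. Take $\theta_1,\dots,\theta_n\in\U_{\ueta}$ with $n\ge2$, allowing repetitions. Let $\hat\theta$ be their average and let $\hat x$ maximize $f(\cdot,\hat\theta)$. Then $f(\hat x,\hat\theta)=\ueta$.

Suppose that $f(\hat x,\theta_i)<\ueta$ for some $i$, and let $\theta'\in\U_{\ueta}$ be the average of the other points. If $f(\hat x,\theta')=f(\hat x,\theta_i)$, then the weak inequality in the definition of explicit quasiconvexity gives $f(\hat x,\hat\theta)<\ueta$. Otherwise, the strict inequality gives the same conclusion. This contradiction shows that $f(\hat x,\theta_i)\ge\ueta$ for every $i$. The closed sets $\{x:f(x,\theta)\ge\ueta\}$, for $\theta\in\U_{\ueta}$, thus have the finite intersection property. Any common point has $\ell_x(0)=0$.
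\end{proof}

\begin{proof}[Proof of part (b)]
Restrict $h$ to a segment on which explicit quasiconvexity fails. With a suitable orientation, we obtain a continuous function on $[0,1]$, again denoted by $h$, and a point $t_0\in(0,1)$ with $h(t_0)\ge h(0)$ and $h(t_0)>h(1)$.

We first find $p<t_0$ and $c>h(1)$ such that $h(p)=c$ and $h\ge c$ on $[p,t_0]$. If $h\ge h(t_0)$ on $[0,t_0]$, take $p=0$ and $c=h(t_0)$. Otherwise, some $t_1<t_0$ has $h(t_1)<h(t_0)$. In that case, take $c$ strictly between $\max\{h(t_1),h(1)\}$ and $h(t_0)$, and let $p$ be the last point before $t_0$ at which $h=c$.

Let $p'=\inf\{t>p:h(t)<c\}$. Then $p'\ge t_0>p$ and $h\ge c$ on $[p,p']$. Choose $q\in[p',1]$ with $h(q)<c$ and $(p+q)/2\le p'$, and define
\[
f(1,t)=h(p+t(q-p)),\qquad f(2,t)=f(1,1-t).
\]
The first function is at least $c$ on $[0,1/2]$, and the second is at least $c$ on $[1/2,1]$. Also $g(0)=g(1)=c$. Hence $\ueta=c$ and $0,1\in\U_{\ueta}$. Since $f(1,1)=f(2,0)=h(q)$, we conclude that $L(0)\ge c-h(q)>0$.
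\end{proof}

\begin{proof}[Proof of part (c)]
The Bunt--Motzkin theorem states that a nonempty closed subset of $\R^n$ is convex if every point of $\R^n$ has a unique Euclidean nearest point in it \citep[\S1.2]{schneider2014}. Hence some $z\notin\U$ has two distinct nearest points in $\U$. Let $\X$ be the unit sphere and let $f(x,\theta)=x^\top(\theta-z)$. Then $g(\theta)=\|\theta-z\|_2$, so both nearest points belong to $\U_{\ueta}$. Each has a unique optimal policy, and these two policies differ. Thus $\ell_x(0)>0$ for every $x$. Since the minimum over $x$ is attained, $L(0)>0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:mdp}}\label{app:mdp}

\begin{proof}[Proof of part (a)]
The right side of the robust Bellman equation
\begin{equation}\label{eq:bellman}
u(s)=\min_{\theta_s\in\U_s}\max_a\big\{r(s,a)+\gamma\,\theta_{sa}^\top u\big\}
\end{equation}
is a sup-norm contraction that preserves the vectors with entries in $[0,1]$. Let $u$ be its unique fixed point, and define
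\[
Q_\theta(s,a)=r(s,a)+\gamma\,\theta_{sa}^\top u-u(s),\qquad e_\theta(s)=\max_aQ_\theta(s,a)\ge0.
\]
For every policy $x$ and every $t\ge0$, telescoping gives
\begin{equation}\label{eq:tele}
\E^{x,\theta}\sum_{j<t}\gamma^jr(s_j,a_j)=u(s_0)+\E^{x,\theta}\sum_{j<t}\gamma^jQ_\theta(s_j,a_j)-\gamma^t\,\E^{x,\theta}u(s_t).
\end{equation}
Let $t\to\infty$. A policy that always maximizes $Q_\theta$ shows that $g(\theta)\ge u(s_0)$ for every $\theta$. Since $\U$ is a product, some $\theta\in\U$ has $e_\theta\equiv0$, and this parameter satisfies $g(\theta)\le u(s_0)$. Therefore $\ueta=u(s_0)$.

By the bilinear minimax theorem, each state has a distribution $\mu_s$ over actions such that $\sum_a\mu_s(a)Q_\theta(s,a)\ge0$ for all $\theta\in\U$. Choose $\pi(s)$ with $\mu_s(\pi(s))\ge1/K$. Bounding $Q_\theta(s,a)$ by $e_\theta(s)$ for the other actions yields
\begin{equation}\label{eq:local}
-Q_\theta(s,\pi(s))\le(K-1)\,e_\theta(s)\qquad\text{for all }s\text{ and }\theta.
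\end{equation}

Fix $\theta\in\U_{\ueta+\delta}$ and put $y_t=\delta-\E^{\pi,\theta}\sum_{j<t}\gamma^jQ_\theta(s_j,a_j)$. Consider the policy that follows $\pi$ for $t$ periods and maximizes $Q_\theta$ thereafter. By \eqref{eq:tele}, it earns at least $\ueta+\delta-y_t+\gamma^t\E^{\pi,\theta}e_\theta(s_t)$. It also earns at most $\ueta+\delta$. Hence
\[
\gamma^t\,\E^{\pi,\theta}e_\theta(s_t)\le y_t.
\]
Combining this with \eqref{eq:local} gives $y_{t+1}\le Ky_t$, and so $y_t\le K^t\delta$. Since rewards are nonnegative and $u\le1$, identity \eqref{eq:tele} now gives $f(\pi,\theta)\ge\ueta+\delta-K^t\delta-\gamma^t$. Thus
\[
\ell_\pi(\delta)\le(K^t-1)\,\delta+\gamma^t\qquad\text{for every integer }t\ge0.
\]
For $\delta=0$, let $t\to\infty$. For $\delta\in(0,1]$, take $t=\lfloor\ln(1/\delta)/\ln(K/\gamma)\rfloor$, which satisfies $K^t\delta\le\gamma^t\le\delta^\alpha/\gamma$.
\end{proof}

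\begin{proof}[Proof of part (b)]
Let $H=\lceil\ln(1/\delta)/\ln(K/\gamma)\rceil$, so that $(\gamma/K)^H\le\delta$ and $\gamma^H\ge\gamma\delta^\alpha$. The instance has chain states $0,\dots,H$, each with reward $(1-\gamma)/2$, and it starts at $0$. It also has three absorbing states, called \emph{good}, \emph{neutral}, and \emph{bad}, with rewards $1-\gamma$, $(1-\gamma)/2$, and $0$.

From chain state $t$, each action may have any distribution over the absorbing states and, if $t<H$, state $t+1$. The only constraint is that the probabilities of the good state and of the bad state have equal sums over the $K$ actions. The vector with value $1/2$ on the chain and values $1$, $1/2$, $0$ on the absorbing states solves \eqref{eq:bellman}. Hence $\ueta=1/2$.

Fix any policy $x\in\X$. Let $a_t$ be the action that it takes after the history $(0,a_0,1,a_1,\dots,t)$, and put $q_t=(\gamma/K)^{H-t}/(K-1)$. Define $\theta$ at state $t$ as follows.
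\begin{itemize}
\item Action $a_t$ leads to the bad state with probability $(K-1)q_t$, and otherwise to $t+1$. At $t=H$, it leads to the bad state with certainty.
\item Every other action leads to the good state with probability $q_t$, and otherwise to the neutral state.
\end{itemize}
Then $\theta\in\U$. We claim that the optimal value from state $t$ under $\theta$ is $\frac12+\frac\gamma2q_t$. Every action other than $a_t$ earns exactly this amount, and $a_H$ earns less. For $t<H$, backward induction and the identity $\gamma q_{t+1}=Kq_t$ show that $a_t$ earns at most
\[
\tfrac12-\tfrac\gamma2(K-1)q_t+\tfrac{\gamma^2}2q_{t+1}=\tfrac12+\tfrac\gamma2q_t.
\]
This proves the claim, and so $g(\theta)-\ueta=\gamma q_0/2\le\delta$.

Under $\theta$, the policy $x$ visits only chain states and the bad state, and it is in the bad state by period $H+1$. Thus $f(x,\theta)\le\frac12-\frac12\gamma^{H+1}$. Since $x$ was arbitrary, $L(\delta)\ge\frac12\gamma^{H+1}\ge\frac12\gamma^2\delta^\alpha$.
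\end{proof}

\end{document}
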